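# Monte-Carlo Tree Search with Value Gradients Converges Globally, with a Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-Gradient UCT (VG-UCT) plans in continuous action spaces by moving the actions stored in a search tree along value gradients. Its convergence theorem (Lee et al. 2020) requires deterministic dynamics, a fixed finite tree, strong concavity around every path, and a ranking of paths that the updates cannot change. The limit is local, and no rate is known. In this paper, we analyze VG-UCT with stochastic dynamics and double progressive widening. We first prove almost sure convergence to the global optimum under smoothness alone. Our main theorem then gives a rate for per-particle step sizes and a nondegenerate optimal policy. After $n$ simulations of horizon $T$, the average regret is $O(n^{-1/T+\epsilon})$, or $O(n^{-1+\epsilon})$ for deterministic dynamics, in every state and action dimension. We show that the exponent $1/T$ is sharp for this algorithm. Without gradients, the exponent is at most $2/m$ for $m$-dimensional actions.

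## 1 Introduction

Controlling a physical system requires both choosing among qualitatively different plans and executing the chosen plan precisely. Monte-Carlo Tree Search (MCTS) (Kocsis and Szepesvári 2006) handles the first task well. It handles the second poorly, because sampled actions cover a high-dimensional space slowly. VG-UCT (Lee et al. 2020) addresses this by treating each sampled action as a particle and improving it by gradient ascent during the search.

The main theorem of Lee et al. (their Theorem 2) covers a restricted version of this algorithm. Transitions are deterministic, widening is switched off, and each particle stays within distance $\Delta$ of its initial position. The return must be strongly concave on the $\Delta$-neighborhood of every path. The best path must be separated from the others by a gap, and no admissible perturbation may reorder the paths. The conclusion is asymptotic convergence to the best point in the $\Delta$-neighborhood of the best initial path.

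These assumptions exclude the main difficulty. When a particle moves, all states below it move too, so the averages stored there become stale. Stale averages decide which children are selected, and those children supply the gradient that moves the particle again.

We control this feedback and obtain three results.

1. **Global convergence (Theorem 1).** With the original step sizes and any $\Delta$, VG-UCT converges to the global optimum in stochastic problems. No gap, ordering or concavity assumption is needed.
2. **A dimension-free exponent (Theorem 2).** With per-particle step sizes and no $\Delta$-clipping, nondegeneracy of the optimal policy gives an explicit polynomial rate. The logarithmic bonus and the plain averages are kept.
3. **Lower bounds (Theorem 3).** The exponent is sharp as the action-widening parameter tends to zero, and dimension independence fails without the gradient steps.

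## 2 Background

### Notations and Basic Formulation

States lie in $\mathbb R^d$ and actions in $\mathcal A\subset\mathbb R^m$. Starting from $s_0$, the planner makes decisions at times $t=0,\dots,T-1$. It receives $r(s_t,a_t)$ and moves to $s_{t+1}=\rho(s_t,a_t,\xi_t)$, where the $\xi_t$ are i.i.d. The dynamics are *deterministic* if the noise takes a single value.

**Assumption 1.** *The set $\mathcal A$ is compact and convex with nonempty interior, and $r$ is bounded. The maps $r$ and $\rho(\cdot,\cdot,\xi)$ are $C^3$ on $\mathbb R^d\times\mathbb R^m$, with derivatives of orders one to three bounded uniformly in $\xi$.*

By backward induction, the optimal value functions $V_t^*$ and $Q_t^*$ are bounded and Lipschitz, with $V_T^*=0$. For an action sequence $a\in\mathcal A^T$ and a noise sequence $\xi$, define the return and the loss by

$$F(a,\xi)=\sum_{t=0}^{T-1}r(s_t,a_t),\qquad H(a,\xi)=\sum_{t=0}^{T-1}\operatorname{gap}_t(s_t,a_t),$$

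where $\operatorname{gap}_t(s,a)=V_t^*(s)-Q_t^*(s,a)\ge0$. Fix a measurable policy $\pi^*$ that maximizes $Q_t^*$ at every state. Let $u(\xi)$ be the action sequence it produces under the noise $\xi$. Then $u_t$ depends only on $\xi_{0:t-1}$, and $H(u(\xi),\xi)=0$.

### Value-Gradient UCT

The tree alternates between decision nodes and chance nodes. A chance node stores an action, and we call it a *particle*. Fix $c>0$ and $\alpha,\beta_0,\dots,\beta_{T-2}\in(0,1)$. A simulation descends from the root with double progressive widening (Couëtoux et al. 2011).

1. At a decision node with $N$ earlier visits, create a particle uniformly in $\mathcal A$ if $\lfloor N^\alpha\rfloor$ is at least the number of children. Otherwise select a child with the largest *score* $Q+c\sqrt{(\log N)/K}$, where $K$ is its visit count and $Q$ its mean return-to-go.
2. At a particle of depth $t\le T-2$ with $K$ earlier visits, create a child with a fresh noise sample if $\lfloor K^{\beta_t}\rfloor$ is at least the number of children. Otherwise take the least visited child, breaking ties by index. States are recomputed from the current actions and the stored noise.
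3. A new particle uses its first noise sample and then completes the trajectory by a rollout, without visiting its child. The rollout policy is arbitrary.
4. Each particle on the path is updated by $a_t\leftarrow\Pi(a_t+\eta\nabla_{a_t}F(a,\xi))$. Here $\Pi$ projects onto the points of $\mathcal A$ within distance $\Delta$ of the particle's initial position.

For deterministic dynamics, each particle has one child and we put $\beta_t=0$. In Theorems 1 and 2, the gradient may be replaced by forward differences with increment at most $\eta$, so a black-box simulator suffices.

Let $(a^i,\xi^i)$ be the trajectory of simulation $i$. We study the regret and the mean return,

$$R_n=\sum_{i=1}^nH(a^i,\xi^i),\qquad \bar Y_n=\frac1n\sum_{i=1}^nF(a^i,\xi^i).$$

The recommendation $\hat a_n$ is the current position of the most visited root particle. Lee et al. recommend the particle with the largest mean, which under noise may rest on one lucky rollout.

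### Other Related Work

Lev-Yehudi et al. (2025) correct the drift caused by action updates through importance sampling, and prove unbiasedness for a given tree structure. We know of no earlier global convergence theorem or rate for MCTS with gradient-updated actions.

Polynomial rates for other forms of MCTS typically use polynomial bonuses (Auger, Couëtoux, and Teytaud 2013; Shah, Xie, and Xu 2022). For continuous actions, POLY-HOOT (Mao et al. 2020) treats deterministic dynamics, and Dam (2025) treats stochastic dynamics on a finite state space. Both bound the value bias by $O(n^{-\zeta})$ with $\zeta<1/2$. Our exponent approaches $1$ for deterministic dynamics, and our stochastic result allows continuous noise. In exchange, we assume derivatives and a nondegenerate optimum. Graph Sparse Sampling (Lev-Yehudi and Indelman 2026) has polynomial horizon dependence under density-overlap conditions, but its continuous-action guarantee relies on sampled actions covering the optimum.

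Several ingredients of our proofs are known. The telescoping bound for gradient steps is from Hazan, Agarwal, and Kale (2007). The martingale decomposition of the return is standard in information relaxation (Brown, Smith, and Sun 2010). The use of a randomly drawn arm whose mean stays high forever appears in many-armed bandits (Bayati et al. 2020). György and Kocsis (2011) allocate effort among restarts of a local search, which resembles our problem at depth one.

## 3 VG-UCT on Growing Trees

### Global Convergence

Lee et al. analyze step sizes of order $1/i$ in simulation $i$. For this schedule, smoothness is enough.

**Theorem 1.** *Let Assumption 1 hold, let $\Delta\ge0$ be arbitrary, and let the step sizes in simulation $i$ be at most $\bar\eta/i$ for a constant $\bar\eta$. Then, almost surely,*

$$R_n/n\to0,\qquad \bar Y_n\to V_0^*(s_0),\qquad Q_0^*(s_0,\hat a_n)\to V_0^*(s_0).$$

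*Proof.* See Appendix B. □

The steps need not be summable, so an old particle may drift far. However, some recently created particle is nearly optimal and has barely moved, and every selected particle must match its score.

### A Dimension-Free Exponent

Theorem 1 does not show that gradients help. To show this, we assume that the optimum is nondegenerate.

**Assumption 2.** *There is $\mu>0$ such that*

$$H(a,\xi)\ge\frac\mu2\|a-u(\xi)\|^2\quad\text{for all }a\in\mathcal A^T\text{ and all }\xi.\tag{1}$$

*In addition, one of the following holds.*

*(a) Every $u_t(\xi)$ lies in the interior of $\mathcal A$.*

*(b) For some $\bar w>0$, every $F(\cdot,\xi)$ is $\mu$-strongly concave on $\{a\in\mathcal A^T:\|a-u(\xi)\|\le\bar w\}$.*

This allows any number of suboptimal local maxima. For deterministic dynamics, $H=\max F-F$, so the assumption holds whenever $F$ has a unique maximizer that is interior and has a negative definite Hessian.

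For stochastic dynamics, (1) holds if the maps $\pi_t^*$ are Lipschitz and $\operatorname{gap}_t(s,a)\ge\mu_0\|a-\pi_t^*(s)\|^2$ for some $\mu_0>0$. This follows by iterating the bound $\|a_t-u_t\|\le\|a_t-\pi_t^*(s_t)\|+C\sum_{\tau<t}\|a_\tau-u_\tau\|$.

We keep the form of the original schedule, but give each particle its own clock. The $j$-th child of a decision node uses, at its $k$-th visit,

$$\eta=\frac1{\mu(k+h)},\qquad h=1+\log j.\tag{2}$$

Let $\lambda_t=\prod_{\tau<t}(1-\beta_\tau)$. Put $\gamma=1$ for deterministic dynamics, and otherwise

$$\gamma=\min\{\beta_0\lambda_0,\ \dots,\ \beta_{T-2}\lambda_{T-2},\ \lambda_{T-1}\}.\tag{3}$$

**Theorem 2 (main theorem).** *Let Assumptions 1 and 2 hold. Run VG-UCT with the step sizes (2) and $\Delta\ge\operatorname{diam}\mathcal A$, and put $\zeta=(1-\alpha)^T\gamma$. There is a constant $C$ such that for all $n\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

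$$R_n\le\ell^Cn^{1-\zeta},\qquad|\bar Y_n-V_0^*(s_0)|\le\ell^Cn^{-\zeta/2},\qquad\|\hat a_n-u_0\|\le\ell^Cn^{-\zeta/3},$$

*where $\ell=C\log(n/\delta)$.*

*Proof.* See Appendix C. □

The $T$ numbers in (3) sum to one. For stochastic dynamics we therefore have $\gamma\le1/T$, with equality when $\beta_t=1/(T-t)$. With this choice and small $\alpha$, the average regret is $O(n^{-1/T+\epsilon})$ for any prescribed $\epsilon>0$. The same bound holds for the mean simple regret of the root actions tried. By (1), it also holds for the mean squared distance of the simulated action sequences from the optimal ones. For deterministic dynamics, $V_0^*(s_0)-\bar Y_n=R_n/n=O(n^{-1+\epsilon})$.

The exponent is dimension-free because sampling only has to hit a ball of fixed radius around the optimum. With constant probability, a particle born there stays nearby and keeps a high score forever. The selection rule then forces every frequently visited sibling to be near the optimum too. Inside this region, one inequality controls the gradient steps at all depths at once.

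**Remark.** *The constant $C$ depends on the problem, including $m$ and $T$, and on the parameters of the algorithm. It may be very large. Even on finite trees, the transient of UCT can be a tower of exponentials in the depth (Coquelin and Munos 2007).*

## 4 Lower Bounds

**Theorem 3.** *Below, $c'>0$ does not depend on $n$.*

*(i) Let Assumptions 1 and 2 hold and take $\Delta=0$, so that particles do not move. With probability at least $1/2$, every root particle $a$ present after $n$ simulations has $\operatorname{gap}_0(s_0,a)\ge c'n^{-2\alpha/m}$.*

*(ii) For all $m$ and $T$, there is a stochastic problem satisfying Assumptions 1 and 2 with $\mu=2$ on which the following holds. For every choice of $c,\alpha,\beta_t$, the algorithm of Theorem 2 with exact gradients has $\mathbb E R_n\ge c'n^{1-\gamma-2T\alpha}$.*

*Proof.* See Appendix D. □

By (i), no tuning of UCT with uniform progressive widening attains an exponent above $2/m$. VG-UCT is therefore asymptotically faster on every problem covered by Theorem 2 once $m>2T$, and once $m\ge3$ for deterministic dynamics. By (ii) and Theorem 2, the worst-case exponent of its average regret is $\gamma+O(T\alpha)$. This sharpness concerns VG-UCT and is not a minimax bound over all planners.

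## 5 Conclusion

We proved that VG-UCT converges globally on growing trees with stochastic transitions, and we determined its regret exponent for nondegenerate problems in the limit of slow action widening. We do not know whether a polynomial rate survives a small fixed clipping radius, or ties between distinct optimal actions.

## Appendix A Tree Growth and Noise

Throughout, $n\ge3$ and $\ell\ge\log n$. The constant $C$ may change from line to line. It depends on the problem and the algorithm's parameters, but not on $n$, $\ell$, visit counts or the node considered.

We draw all initial positions and noise samples in advance, as independent *labels* on the infinite tree of potential nodes. The *history* of a node is the sequence of noise labels above it. The history of a node at depth $t$ determines $u_{0:t}$, and also the optimal value $v$ of the state that $\pi^*$ reaches at time $t$. Within $n$ visits to a node, only descendants reached through child indices at most $n$ can be created. There are at most $n^C$ of these.

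A particle is *noisy* if the dynamics are stochastic and its depth $t$ is at most $T-2$. We then write $\beta$ for its $\beta_t$. For a particle $y$, let $N_y$ be its visit count and $P_y$ the number of particles in its subtree, itself included.

By induction, a node with widening exponent $b$ and $N\ge1$ visits has $\lfloor(N-1)^b\rfloor+1\le2N^b$ children. *Epoch $i$* of a noisy particle consists of the visits after which it has exactly $i$ children. Let $L_i$ be its length.

**Lemma 1.** *The order in which a noisy particle uses its noise labels is deterministic. In epoch $i$, each label $j<i$ is used at most $L_i/i+2$ times. Every epoch begun within the first $K$ visits has length at most $CK^{1-\beta}$, and each label is used at most $CK^{1-\beta}$ times in those visits.*

*Proof.* The order depends only on counts, so it is deterministic. Put $p=1/\beta$. By the end of epoch $i$, the children have received $E_i=\lceil i^p\rceil-1$ visits in total. We claim that their counts then differ by at most one. This is trivial for $i=1$. For $i\ge2$,

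$$L_i>i^p-(i-1)^p-1\ge(i-1)^{p-1}-1>\frac{E_{i-1}}{i-1}-1.$$

Hence $L_i\ge\lfloor E_{i-1}/(i-1)\rfloor$, which by induction is the smallest old count. The new child thus catches up within the epoch, and the least-visited rule preserves balance afterwards. This proves the claim.

An old child therefore gains at most $E_i/i-E_{i-1}/(i-1)+2\le L_i/i+2$ visits in epoch $i$. Finally, $L_i$ and $E_i/i+2$ are at most $Ci^{p-1}$, which is at most $CK^{1-\beta}$ for $i\le2K^\beta$. □

Put $\sigma=(1-\alpha)^{T-1}\gamma$ and $\kappa=\sigma/2$.

**Lemma 2.** *A particle $x$ with $K$ visits satisfies*

$$P_x\le CK^{1-\sigma},\qquad\sum_y\big(N_y^{1-\beta}+N_y^\beta\big)\le CK^{1-\sigma},\qquad\sum_yN_y^{1-\beta/2}\le CK^{1-\kappa},$$

*where the sums run over the noisy particles in its subtree.*

*Proof.* Let $q\in(0,1]$. By concavity, at most $2N^b$ positive numbers $N_i$ with sum at most $N$ satisfy

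$$\sum_iN_i^{1-q}\le2N^{1-q(1-b)}.\tag{4}$$

Apply (4) at each level between $x$ and depth $\tau$. The sum of $N_y^{1-q}$ over the particles at depth $\tau$ is then at most $CK^{1-q(1-\alpha)^{T-1}\lambda_\tau}$. Take $q=1,\ \beta_\tau,\ 1-\beta_\tau,\ \beta_\tau/2$ and use the definition of $\gamma$. □

**Definition 1.** *A family $\phi_t(a_{0:t},\xi_{0:t})$, $0\le t<T$, is* centered *if each $\phi_t$ is bounded, is uniformly Lipschitz in $a_{0:t}$, and has mean zero in $\xi_t$ for all values of its other arguments, and if $\phi_{T-1}=0$.*

For deterministic dynamics, centered families vanish. Our first centered family is

$$M_t=V_{t+1}^*(s_{t+1})-\mathbb E_{\xi'}V_{t+1}^*(\rho(s_t,a_t,\xi')).$$

Telescoping the Bellman equation gives

$$\sum_{\tau\ge t}r(s_\tau,a_\tau)=V_t^*(s_t)-\sum_{\tau\ge t}\operatorname{gap}_\tau(s_\tau,a_\tau)+\sum_{\tau\ge t}M_\tau.\tag{5}$$

Stored noise is reused, and the actions depend on it. We therefore need a concentration bound that is uniform over slowly varying actions.

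**Definition 2.** *Consider a noisy particle at depth $t$. Let $\xi(k)$ be the label used at its $k$-th visit, and suppress its history in $\phi_t$. The particle is $(n,\ell)$-*regular *for $\phi$ if, for all $K\le n$ and all $\theta_1,\dots,\theta_K\in\mathcal A^{t+1}$,*

$$\Big|\sum_{k\le K}\phi_t(\theta_k,\xi(k))\Big|\le\ell K^{1-\beta/2}\Big(1+\sum_{k<K}\|\theta_{k+1}-\theta_k\|\Big).$$

**Lemma 3.** *Given its history, a noisy particle fails to be $(n,\ell)$-regular for a centered family $\phi$ with probability at most $n^Ce^{-\ell/C}$.*

*Proof.* Let $S_k(\theta)=\sum_{i\le k}\phi_t(\theta,\xi(i))$. By Lemma 1, this is a weighted sum of independent centered variables whose squared weights total at most $Ck^{2-\beta}$.

Choose a net of $\mathcal A^{t+1}$ with mesh $1/(Cn)$ and size at most $n^C$. Take it fine enough that rounding all $\theta_k$ to the net changes the sum in Definition 2 by at most $1/2$, and the variation by at most $1$. By Hoeffding's inequality, outside an event of the stated probability,

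$$|S_k(\theta)|\le\tfrac\ell4k^{1-\beta/2},\qquad|S_k(\theta)-S_k(\theta')|\le\tfrac\ell4k^{1-\beta/2}\|\theta-\theta'\|$$

for all $k\le n$ and all net points $\theta,\theta'$. Apply these bounds to the rounded sequence in the identity

$$\sum_{k\le K}\phi_t(\theta_k,\xi(k))=S_K(\theta_K)+\sum_{k<K}\big(S_k(\theta_k)-S_k(\theta_{k+1})\big).\qquad\square$$

For a simulation $(a,\xi)$, write $e=a-u(\xi)$. Its *entry error* at depth $t$ is $\max_{\tau<t}\|e_\tau\|$, which is zero for $t=0$. At the $k$-th visit of a given particle, let $\varepsilon_k$ be the entry error, $Y_k$ the return-to-go, and $H_k$ the loss of the whole simulation.

**Lemma 4.** *Use the step sizes of Theorem 1 or Theorem 2. Let $x$ be a particle at depth $t$ with $K\le n$ visits, and suppose that all noisy particles in its subtree are $(n,\ell)$-regular for $\phi$. Summing over its visits,*

$$\Big|\sum_{k\le K}\sum_{\tau\ge t}\phi_\tau\Big|\le C_0\sum_{k\le K}\varepsilon_k+C\ell^2K^{1-\kappa}.\tag{6}$$

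*If $\phi=M$, then also*

$$\Big|\sum_{k\le K}(Y_k+H_k-v)\Big|\le C_0\sum_{k\le K}\varepsilon_k+C\ell^2K^{1-\kappa}.\tag{7}$$

*Here $C_0$ depends only on the problem and on $\phi$.*

*Proof.* Replace $a_{0:t-1}$ by $u_{0:t-1}$ in every term, at a cost of at most $C_0\varepsilon_k$ per visit. Each rollout accompanies the creation of a particle, so the terms from rollouts total at most $CP_x$.

Group the remaining terms by particle $y$. Every particle moves by at most $C/k$ at its own $k$-th visit. The actions on the path from $x$ to $y$ therefore have total variation at most $C\log(K+1)\le C\ell$. By regularity, $y$ contributes at most $C\ell^2N_y^{1-\beta/2}$. Lemma 2 now gives (6).

By (5), the quantity $Y_k+H_k-v-\sum_{\tau\ge t}M_\tau$ equals $V_t^*(s_t)-v+\sum_{\tau<t}\operatorname{gap}_\tau(s_\tau,a_\tau)$. This is Lipschitz in $a_{0:t-1}$ and vanishes at $u_{0:t-1}$. Enlarging $C_0$ gives (7). □

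## Appendix B Proof of Theorem 1

Fix $\epsilon\in(0,1)$. The *nominal state* of a node is computed from its history and the initial positions of its ancestors. The *nominal reward* of a particle is the reward at its nominal state and initial position.

An *$\epsilon$-run* of a subtree is a finite sequence of visits that follows the widening and selection rules, with the following freedom. Each reward at a particle may be any number within $\epsilon$ of its nominal reward, and each rollout reward may be any number bounded by $\sup|r|$. The $\epsilon$-runs of a given length are described by finitely many systems of linear inequalities in the rewards. Statements about all $\epsilon$-runs thus define measurable events of the labels.

Put $z_t(s)=V_t^*(s)-4(T-t)\epsilon$.

**Lemma 5.** *Fix a depth $t$ and a nominal state $s$.*

*(a) For some $K_0$, a particle is* good *with positive probability. This means that its mean return is at least $z_t(s)+\epsilon$ in every $\epsilon$-run with at least $K_0$ visits.*

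*(b) Almost surely, a decision node has a finite $B$ such that, for all $N$, every $\epsilon$-run with $N$ visits has total return at least $Nz_t(s)-B$.*

*Proof.* We use backward induction, with (b) trivial at depth $T$.

(a) Condition on the initial position $X$. Let the children have nominal states $s^i$, and constants $B_i$ from (b). For any fixed $B\ge0$, a child with $N_i$ visits has total return at least

$$N_i\big(z_{t+1}(s^i)-C\,\mathbf 1\{B_i>B\}\big)-B.$$

For a noisy particle, the expressions in parentheses are bounded and i.i.d. After $K$ visits, the $N_i$ are deterministic, sum to $K-1$, and are at most $CK^{1-\beta}$. There are $o(K)$ children. Apply Hoeffding's inequality and the Borel–Cantelli lemma, and then let $B\to\infty$. Almost surely, the infimum of the mean return over $\epsilon$-runs with $K$ visits has lower limit at least

$$r(s,X)-\epsilon+\mathbb E_\xi z_{t+1}(\rho(s,X,\xi))=z_t(s)+3\epsilon-\operatorname{gap}_t(s,X).$$

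For a particle that is not noisy, this bound follows directly from (b). By continuity, $\operatorname{gap}_t(s,X)<\epsilon$ with positive probability. A large enough $K_0$ then gives (a).

(b) The children have independent labels, so almost surely one is good. From some visit $N_0$ on, with $N_0$ depending only on the labels, this child exists and has score at least $z_t(s)+\epsilon$. Indeed, if it has fewer than $K_0$ visits, its bonus alone ensures this.

Consider a run with $N$ visits, and a child with $K\ge2$ visits whose last visit came after $N_0$. Its score was maximal at that visit, so its first $K-1$ returns total at least $(K-1)(z_t(s)+\epsilon)-c\sqrt{K\log N}$. Sum over the at most $2N^\alpha$ children. The total return is at least

$$N(z_t(s)+\epsilon)-C\big(N_0+N^\alpha+\sqrt{N^{1+\alpha}\log N}\big),$$

which proves (b). □

*Proof of Theorem 1.* Let $\vartheta\in(0,1)$. A particle created after simulation $\vartheta n$ moves by at most $C\log(1/\vartheta)+o(1)$ up to simulation $n$. Take $\vartheta$ close to one. For large $n$, the subtree of every root particle created after simulation $\vartheta n$ then performs an $\epsilon$-run up to simulation $n$.

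The root particles created between simulations $\vartheta n$ and $n-1$ have deterministic indices, and their number is of order $n^\alpha$. By Lemma 5(a) and Borel–Cantelli, almost surely one of them is good for every large $n$. Thus the largest root score is eventually always at least $V_0^*(s_0)-4T\epsilon$.

The summation in Lemma 5(b) now gives $\bar Y_n\ge V_0^*(s_0)-4T\epsilon-o(1)$. The most visited root particle has $K\ge n^{1-\alpha}/2$ visits. Its bonus at its last selection was $o(1)$, so its mean return obeys the same lower bound. Let $\epsilon\to0$ along a sequence.

By Lemma 3 and Borel–Cantelli, almost surely all noisy particles present at time $n$ are $(n,\log^2n)$-regular for $M$, for every large $n$. Summing (7) over the root particles and using (4) gives $R_n/n=V_0^*(s_0)-\bar Y_n+o(1)$. Since $R_n\ge0$, the first two claims follow.

For the most visited particle, (7) likewise gives $\sum_{k\le K}H_k=o(K)$. Fix $\delta\in(0,1/2)$. During its last $\lceil\delta K\rceil$ visits, this particle is within $C\delta+o(1)$ of $\hat a_n$. Hence

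$$\operatorname{gap}_0(s_0,\hat a_n)\le\frac1{\delta K}\sum_{k\le K}H_k+C\delta+o(1).$$

Let $n\to\infty$ and then $\delta\to0$. □

## Appendix C Proof of Theorem 2

### C.1 Gradient Steps

**Lemma 6.** *There are $w_T\in(0,1]$ and a centered family $W$, vanishing at $a=u(\xi)$, with the following property. Call $(a,\xi)$* far *if $\max_t\|e_t\|>w_T$. Then for all $(a,\xi)$,*

$$\frac H2\le\sum_{t=0}^{T-1}\Big[-\langle\nabla_{a_t}F(a,\xi),e_t\rangle-\frac\mu2\|e_t\|^2+W_t\Big]+C\,\mathbf 1\{\text{far}\}.\tag{8}$$

*Proof.* Let $\tilde M_t=M_t(a,\xi)-M_t(u(\xi),\xi)$. This family is centered because $u_{0:t}$ does not depend on $\xi_t$. By (5), $F(u)-F(a)=H-\sum_t\tilde M_t$. We claim that, for a suitable $W$,

$$H+\frac\mu2\|e\|^2\le-\langle\nabla F(a),e\rangle+\sum_tW_t+C\|e\|^3.\tag{9}$$

In case (b) of Assumption 2, take $W=\tilde M$. For $\|e\|\le\bar w$, (9) follows from strong concavity. For $\|e\|>\bar w$, it holds for large $C$ because all other terms are bounded.

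In case (a), the trapezoid rule gives $F(u)-F(a)=-\frac12\langle\nabla F(a)+\nabla F(u),e\rangle+O(\|e\|^3)$. Therefore

$$2H\le-\langle\nabla F(a),e\rangle-\langle\nabla F(u),e\rangle+2\sum_t\tilde M_t+C\|e\|^3.$$

Let $Z_\tau=\nabla_{a_\tau}F(u(\xi),\xi)$. Fix $\xi_{0:\tau-1}$, replace $u_\tau$ by a variable action, and keep the other coordinates of $u(\xi)$. By (5), the conditional expectation of $F$ is a constant minus the conditional expectation of $H$. It is thus maximized at the interior point $u_\tau$, so $\mathbb E[Z_\tau\mid\xi_{0:\tau-1}]=0$. Consequently $Z_\tau=\sum_{t\ge\tau}D_{\tau,t}$, where

$$D_{\tau,t}=\mathbb E[Z_\tau\mid\xi_{0:t}]-\mathbb E[Z_\tau\mid\xi_{0:t-1}].$$

Here $D_{\tau,T-1}=0$, since $F$ does not depend on $\xi_{T-1}$. The family $W_t=2\tilde M_t-\sum_{\tau\le t}\langle D_{\tau,t},e_\tau\rangle$ is centered and vanishes at $u$. By (1), $2H\ge H+\frac\mu2\|e\|^2$, so (9) holds.

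Finally, by (1), a small enough $w_T$ gives $C\|e\|^3\le H/2$ whenever $(a,\xi)$ is not far. □

For a particle $y$ at depth $t$, let $O_y$ be the sum of $-\langle\nabla_{a_t}F,e_t\rangle-\frac\mu2\|e_t\|^2$ over its visits. Let $G>0$ bound the norms of the update directions, and put $c_1=\min\{1/2,\mu/(4G)\}$.

**Lemma 7.** *Let $y$ have $K$ visits and offset $h$ as in (2). Let $e^k$ be its position after $k-1$ updates minus $u_t$, and let $w\in(0,1]$.*

*(a) $O_y\le\frac{\mu h}2\|e^1\|^2+C\log(K+1)$.*

*(b) If $\|e^1\|\le w$, then $O_y\le CwK+C\log(K+1)$, with $C$ independent of $w$ and $h$.*

*(c) If $\|e^{K+1}\|>w$, then $\sum_{k\le K}H_k\ge\frac18c_1\mu w^3K-\mu$. If also $\|e^1\|\le w/2$, the factor $K$ on the right may be replaced by $K+h$.*

*Proof.* (a) Let $g_k$ be the update direction and $\eta_k$ the step size. Projection onto $\mathcal A$ is nonexpansive, so $\|e^{k+1}\|^2\le\|e^k\|^2+2\eta_k\langle g_k,e^k\rangle+\eta_k^2G^2$. Rearranging,

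$$-\langle g_k,e^k\rangle-\frac\mu2\|e^k\|^2\le\frac\mu2\Big[(k-1+h)\|e^k\|^2-(k+h)\|e^{k+1}\|^2\Big]+\frac{\eta_kG^2}2.$$

Forward differences add an error of at most $C\eta_k$. Sum over $k$.

(b) If $K>wh$, apply (a). Otherwise $\|e^k\|\le w+KG/(\mu h)\le(1+G/\mu)w$ for all $k\le K$, so $O_y\le CwK$.

(c) Let $q=\lfloor c_1w(K+1+h)\rfloor$. Each of the last $\min\{q,K\}$ visits $k$ has $k+h\ge(K+1+h)/2$. Hence

$$\|e^{K+1}-e^k\|\le\frac{qG}{\mu(k+h)}\le\frac w2.$$

At these visits $\|e^k\|>w/2$, so $H_k\ge\mu w^2/8$ by (1). Their number is at least $c_1wK-1$. If $\|e^1\|\le w/2$, the first visit is not among them, so their number is $q\ge c_1w(K+h)-1$. □

Let $x$ be a particle at depth $t$ with $K\le n$ visits, of which $\mathrm{Far}_x$ are far. Sum (8) over these visits. The terms at depths less than $t$ total at most $C\sum_k\varepsilon_k$. Each particle $y\ne x$ in the subtree has index at most $n$, so $O_y\le C\ell$ by Lemma 7(a). The gradient terms in rollouts total at most $CP_x$. Thus

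$$\frac12\sum_{k\le K}H_k\le C\sum_{k\le K}\varepsilon_k+O_x+\sum_{k\le K}\sum_{\tau\ge t}W_\tau+C\ell P_x+C\,\mathrm{Far}_x.\tag{10}$$

Suppose also that $x$ was created within $w\le1$ of $u_t$, that all $\varepsilon_k\le w$, and that the noisy particles in its subtree are $(n,\ell)$-regular for $W$. Then (6), (10), Lemma 2 and Lemma 7(b) give

$$\sum_{k\le K}H_k\le C_0wK+C\ell^2K^{1-\kappa}+C\,\mathrm{Far}_x.\tag{11}$$

We now fix one $C_0$, independent of $w$, for which both (7) and (11) hold. Then we choose radii $w_{T-1},\dots,w_0>0$ such that

$$w_t\le w_{t+1}/2,\qquad7C_0w_t\le c_1\mu w_{t+1}^3/8.\tag{12}$$

### C.2 Far Simulations Are Rare

The next definition uses constants $\Lambda_t,j_t\ge1$, chosen in Lemma 8.

**Definition 3.** *A node is $(n,\ell)$-*typical *if the following hold for the node itself and for all potential descendants reached through child indices at most $n$.*

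- *Every noisy particle is $(n,\ell)$-regular for $M$ and $W$.*
- *For each integer $0\le b\le n$, every decision node of depth less than $T$ has an anchor among its potential children with index in $(b,b+\ell]$.*

*A particle at depth $t$ is an* anchor *if its index is at least $j_t$, its initial position is within $w_t$ of $u_t$, and it is $(n,\Lambda_t\log n)$-typical for all $n\ge3$.*

The definition is not circular, since typicality of a particle refers only to deeper anchors. Both properties depend only on the history and on the labels of the subtree, and not on the course of the search.

**Lemma 8.** *The constants can be chosen so that the following hold at every depth $t<T$.*

*(a) Given its history, a node fails to be $(n,\ell)$-typical with probability at most $n^Ce^{-\ell/C}$.*

*(b) Let $x$ be an $(n,\ell)$-typical particle with at most $n$ visits. If $\max_{\tau\le t}\|e_\tau\|\le w_{t+1}$ at all its visits after the first $b$, then $\mathrm{Far}_x\le C(b+\ell)^CP_x$.*

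*(c) An anchor whose entry errors have all been at most $w_t$ has score at least $v-4C_0w_t$.*

*(d) Let an $(n,\ell)$-typical decision node have at most $n$ visits, with entry error at most $w_t$ at all visits after the first $b$. Then each child has $\max_{\tau\le t}\|e_\tau\|\le w_{t+1}$ at all its visits after the first $C(b+\ell)^C$.*

*Proof.* Suppose that the constants have been chosen and the claims proved at all depths greater than $t$.

*Claim (a) for particles, and the choice of $\Lambda_t$.* The bound follows from Lemma 3 and from (a) for the first $n$ children. Its constant involves neither $\Lambda_t$ nor $j_t$. Choose $\Lambda_t\ge1$ with $\sum_{n\ge3}n^{C-\Lambda_t/C}\le1/2$.

By convexity of $\mathcal A$, the initial position is within $w_t$ of $u_t$ with probability at least $\min\{1,w_t/\operatorname{diam}\mathcal A\}^m$. This event is independent of typicality. So, whatever $j_t$ is, a particle with index at least $j_t$ is an anchor with probability at least some $p_t>0$, uniformly in its history.

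*Claim (b).* If $t=T-1$, then $\mathrm{Far}_x\le b$. Otherwise (d) at depth $t+1$ applies to every child of $x$. Each grandchild $y$ then satisfies the hypothesis of (b) at depth $t+1$, with $C(b+\ell)^C$ in place of $b$. The claim follows from $\mathrm{Far}_x\le1+\sum_y\mathrm{Far}_y$ and $P_x=1+\sum_yP_y$.

*Claim (c), and the choice of $j_t$.* Suppose that the anchor was within $w_{t+1}$ of $u_t$ at each of its first $K$ visits. This is true for $K=1$. Take $n=K+2$ and $\ell=\Lambda_t\log n$. By (11), claim (b) with $b=0$, and Lemma 2,

$$\sum_{k\le K}H_k\le C_0w_tK+C\ell^CK^{1-\kappa}\le2C_0w_tK+B,\tag{13}$$

where $B$ does not depend on $K$, on $j_t$ or on the anchor.

If the position after these $K$ visits were farther than $w_{t+1}$ from $u_t$, then Lemma 7(c) and (12) would give $\sum_{k\le K}H_k\ge7C_0w_t(K+h)-\mu$. This contradicts (13) once $7C_0w_t\log j_t>B+\mu$. For such $j_t$, induction shows that (13) holds for every $K$.

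By (7) and (13), the anchor's mean return after $K$ visits is at least $v-4C_0w_t-B'/K$, where $B'$ is also independent of $j_t$. Its parent has at least $j_t$ visits, so its bonus is at least $c\sqrt{\log j_t}/K$. Enlarging $j_t$ until $c\sqrt{\log j_t}\ge B'$ proves (c).

*Claim (a) for decision nodes.* Given the history, the children have independent labels. An interval $(b,b+\ell]$ therefore contains no anchor with probability at most $Ce^{-p_t\ell}$. Take a union bound over $b\le n$ and over the first $n$ children.

*Claim (d).* We may assume that $b\le n$ is an integer. Take an anchor with index in $(b,b+\ell]$. It is created after visit $b$ of the node, and no later than visit $n_1=(b+\ell)^{1/\alpha}+2$. All its entry errors are at most $w_t$. By (c), the largest score at every visit after $n_1$ is at least $v-4C_0w_t$.

Suppose that a child is selected after it has already received $K\ge n_1$ visits. Since its score is maximal,

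$$\sum_{k\le K}Y_k+c\sqrt{\ell K}\ge K(v-4C_0w_t).$$

At most $b$ of its entry errors exceed $w_t$. Since $\kappa\le1/2$, (7) gives

$$\sum_{k\le K}H_k\le5C_0w_tK+Cb+C\ell^2K^{1-\kappa}.$$

If its current position is farther than $w_{t+1}$ from $u_t$, then Lemma 7(c) and (12) bound the same sum from below by $7C_0w_tK-\mu$. Together, the two bounds force $K\le C(b+\ell)^C$. The entry error at this visit is at most $w_t\le w_{t+1}$, so (d) follows. □

### C.3 A Sharper Noise Bound

Bound (6) does not use the fact that $W$ vanishes at the optimum. Using it improves $\beta/2$ to $\beta$.

**Lemma 9.** *Fix $\chi>0$. With probability at least $1-n^Ce^{-\ell}$, the following holds for every noisy particle present after $n$ simulations. If it has depth $t$ and $K$ visits, and $\theta_k$ is the value of $a_{0:t}$ at its $k$-th visit, then*

$$\sum_{k\le K}W_t(\theta_k,\xi(k))\le\chi\sum_{k\le K}\|\theta_k-u_{0:t}\|^2+C\ell^2\big(K^{1-\beta}+K^\beta\big).$$

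*Proof.* By a union bound, it suffices to treat one potential particle and one deterministic $K\le n$. Condition on the history, and let $\omega_1,\omega_2,\dots$ be the particle's noise labels. Let $J$ be the epoch containing visit $K$. By Lemma 1, $L_1,\dots,L_J\le U:=CK^{1-\beta}$.

For $2\le i<J$, let $n_{ij}$ be the deterministic number of uses of $\omega_j$ in epoch $i$. Let $\theta^{(i)}$ be the value of $\theta_k$ at the first visit of that epoch, or $u_{0:t}$ if this visit does not occur within $n$ simulations. Put $b_i=\|\theta^{(i)}-u_{0:t}\|$. All sums over $i$ below run over $2\le i<J$.

Each ancestor is updated at most $n$ times, so $(\theta_k)$ has total variation at most $C\ell$. Discard the first and last epochs, and replace $\theta_k$ by $\theta^{(i)}$ in the others. Whenever the particle has $K$ visits, this gives

$$\sum_kW_t(\theta_k,\xi(k))\le\sum_in_{ii}W_t(\theta^{(i)},\omega_i)+\sum_i\sum_{j<i}n_{ij}W_t(\theta^{(i)},\omega_j)+CU\ell,\tag{14}$$

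$$\sum_iL_ib_i^2\le\sum_k\|\theta_k-u_{0:t}\|^2+CU\ell.\tag{15}$$

Fix $C_W>0$ with $|W_t(\theta,\omega)|\le C_W\|\theta-u_{0:t}\|$.

*New labels.* The vector $\theta^{(i)}$ is determined before any of $\omega_i,\omega_{i+1},\dots$ is used. The first sum on the right of (14) is therefore a martingale, for the filtration that starts with all other randomness and reveals the $\omega_i$ in order. By Hoeffding's lemma and Markov's inequality, for any fixed $\nu>0$, this sum is at most

$$\frac\nu2C_W^2\sum_in_{ii}^2b_i^2+\frac\ell\nu$$

with probability at least $1-e^{-\ell}$. Take $\nu=\chi/(C_W^2U)$. Since $n_{ii}\le L_i\le U$, the bound is at most $\frac\chi2\sum_iL_ib_i^2+CU\ell$.

*Old labels.* By Lemma 1, $\sum_{j<i}n_{ij}^2\le L_i(L_i/i+2)$. For fixed $i$ and $\theta$, Hoeffding's inequality gives, with probability at least $1-e^{-\ell}$,

$$\sum_{j<i}n_{ij}W_t(\theta,\omega_j)\le C_W\|\theta-u_{0:t}\|\sqrt{2\ell L_i(L_i/i+2)}\le\frac\chi2L_i\|\theta-u_{0:t}\|^2+C\ell\Big(\frac{L_i}i+2\Big).$$

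Take a union bound over $i$ and over a $1/n$-net of values $\theta$. Since $L_i\le n$, the inequality between the outer expressions extends to all $\theta$ after enlarging $C$. In particular, it holds at $\theta^{(i)}$. The double sum in (14) is thus at most $\frac\chi2\sum_iL_ib_i^2+C\ell(U\ell+K^\beta)$.

Adding the two bounds and applying (15) proves the lemma. □

### C.4 Completing the Proof

Take $\chi=\mu/(8T)$ and $\ell=C\log(n/\delta)$ with $C$ large. By Lemmas 8(a) and 9, with probability at least $1-\delta$ the root is $(n,\ell)$-typical and the conclusion of Lemma 9 holds. We work on this event.

Let $x$ be a root particle with $K$ visits. Entry errors at the root are zero, so Lemma 8(d), Lemma 8(b) and Lemma 2 give $\mathrm{Far}_x\le C\ell^CK^{1-\sigma}$. Lemma 7(a) gives $O_x\le C\ell$. Sum Lemma 9 over the subtree of $x$, and bound the rollout terms by $CP_x$. By Lemma 2 and (1),

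$$\sum_{k\le K}\sum_\tau W_\tau\le\frac{2\chi T}\mu\sum_{k\le K}H_k+C\ell^2K^{1-\sigma}=\frac14\sum_{k\le K}H_k+C\ell^2K^{1-\sigma}.$$

Substituting these bounds into (10) yields

$$\sum_{k\le K}H_k\le C\ell^CK^{1-\sigma}.\tag{16}$$

Sum (16) over the root particles using (4). Since $(1-\alpha)\sigma=\zeta$, we obtain $R_n\le C\ell^Cn^{1-\zeta}$. Summing (7) in the same way gives

$$n|\bar Y_n-V_0^*(s_0)|\le R_n+C\ell^2n^{1-\zeta/2}.$$

Finally, the most visited root particle has $K\ge n^{1-\alpha}/2$ visits. For every positive $w<\min\{1,\|\hat a_n-u_0\|\}$, Lemma 7(c) and (16) give $w^3\le C\ell^CK^{-\sigma}\le C\ell^Cn^{-\zeta}$. Since $\mathcal A$ is bounded, the third claim follows. □

## Appendix D Proof of Theorem 3

**(i)** Apply (1) to the sequence that starts with an action $a$ and then follows $\pi^*$. This gives $\operatorname{gap}_0(s_0,a)\ge\frac\mu2\|a-u_0\|^2$. The root has at most $2n^\alpha$ uniform particles, so one of them lies within distance $w$ of $u_0$ with probability at most $Cn^\alpha w^m$. Take $w$ to be a small multiple of $n^{-\alpha/m}$.

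**(ii)** Let $\mathcal A=[-1,1]^m$, $d=m$, $s_0=0$ and $\rho(s,a,\xi)=a-\xi$, with $\xi$ uniform on $\mathcal A$. Let $r$ be smooth and compactly supported, and equal to $-\|s\|^2-\|a\|^2$ near $[-2,2]^m\times\mathcal A$. At reachable states, the gap is $2\|a\|^2$ for $t\le T-2$ and $\|a\|^2$ for $t=T-1$. Thus $u=0$, and both assumptions hold with $\mu=2$.

Let $P$ be the number of particles after $n$ simulations. Each is created in a different simulation, at a fresh uniform position. Therefore

$$\mathbb ER_n\ge\mathbb EP/3.\tag{17}$$

By Lemma 1, a node at depth $t$ has at most $Cn^{\lambda_t}$ visits. A simulation that creates no particle reaches depth $T-1$ in the tree, so $n-P\le CPn^{\lambda_{T-1}}$. With (17), this gives $\mathbb ER_n\ge c'n^{1-\lambda_{T-1}}$.

Now fix $t\le T-2$. Here $\nabla_{a_t}F=-4a_t+2\xi_t$, so a particle at depth $t$ evolves by

$$a\leftarrow\Big(1-\frac2{k+h}\Big)a+\frac2{k+h}\cdot\frac{\xi(k)}2.$$

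Since $k+h\ge2$, this is a convex combination and the projection is inactive. The position at the $k$-th visit is thus a function of the particle's own labels, defined whether or not that visit occurs.

Its first coordinate is a combination of at most $2k^{\beta_t}+1$ independent uniform variables on $[-1,1]$. The weights are deterministic and nonnegative, with total at least $1/2$. This coordinate is therefore log-concave, with variance at least $k^{-\beta_t}/C$. A log-concave density on $\mathbb R$ with unit variance is bounded by one (Lovász and Vempala 2007, Lemma 5.5). Hence, for $k\le Cn^{\lambda_t}$, the position has norm at most $w$ with probability at most $Cwn^{\beta_t\lambda_t/2}$.

The depth-$t$ particles that can exist at time $n$ lie in a deterministic set of size at most

$$Cn^{T\alpha}\prod_{\tau<t}n^{\beta_\tau\lambda_\tau}=Cn^{T\alpha+1-\lambda_t}.$$

So there are at most $Cn^{1+T\alpha}$ possible pairs of a depth-$t$ particle and a visit number. Take $w\le1$ to be a small multiple of $n^{-T\alpha-\beta_t\lambda_t/2}$. The expected number of pairs whose position has norm at most $w$ is then at most $n/4$.

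Each simulation that creates no particle uses a different pair. It follows that $\mathbb ER_n\ge w^2(3n/4-\mathbb EP)$. Use this bound if $\mathbb EP\le n/2$, and (17) otherwise. In both cases,

$$\mathbb ER_n\ge c'n^{1-\beta_t\lambda_t-2T\alpha}.$$

The largest of the $T$ bounds obtained gives the claim, by (3). □
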